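# Linear Domain Mapping from Third Moments and a Reference Map: A Sharp Computational Threshold at Correlation 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Third moments can identify a linear map between two unpaired domains, but identifiability does not say whether the map can be found. We study this question when a rough reference map is available, and show that the answer changes at a constant that does not depend on the dimension. Suppose the reference has correlation at least $c$ with the true map in every direction. For each fixed $c>1/2$, we give a polynomial-time algorithm that matches whitened third moments to within a constant factor of the best such map, with no assumption on the tensors. If the third moment has no continuous symmetry, the algorithm recovers the map. Polynomially many whitened samples suffice when this condition holds with an inverse-polynomial margin and sixth moments are polynomially bounded. At $c=1/2$, polynomial-time recovery under the same conditions is impossible unless NP = RP. Without a reference, recovery is as hard as Learning with Errors, even when third moments exclude every symmetry with an inverse-polynomial margin.

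## 1. Introduction

If unlabeled data determine the correspondence between two domains, can an efficient algorithm find it? Gulrajani & Hashimoto (2022) showed that a linear domain map is identifiable when the whitened third moment has full multilinear rank and a unique CP decomposition with distinct weights. They observed that this condition does not yield an efficient method. Their alternative, CERTIFY, is sound for any mapping algorithm, but it is informative only if that algorithm succeeds.

Existing efficient methods need special structure, such as a symmetric positive-definite map (Courty et al., 2016), separated eigenvalues (Richardson & Weiss, 2021), or a random tensor (Chizewer et al., 2026). Some assumption is to be expected, since aligning arbitrary tensors is at least as hard as graph isomorphism (Chen et al., 2024).

Domain adaptation offers a resource that isomorphism problems lack: the two domains are usually related, so one has a crude guess of the map. We ask how good this guess must be to make the problem tractable for every distribution whose third moment has no continuous symmetry. The answer is a correlation above $1/2$ in every direction. After whitening, this means operator-norm distance below $1$, or rotation angles below $60°$.

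1. **Below 60°.** For any fixed angle bound below $60°$, a polynomial-time algorithm aligns arbitrary third-order tensors to within a constant factor of the optimum. Its output may exceed the angle bound by an arbitrarily small fixed amount (Theorem 3.2). One singular value then certifies the error of the map (Corollary 3.3).
2. **At 60°.** Recovery is NP-hard under randomized reductions, on instances that polynomially many samples identify (Theorem 4.1).
3. **With no reference.** Recovery is as hard as Learning with Errors, even if the third moment is robustly free of all symmetries (Theorem 4.2).

The first result is the main one. It uses no eigenvalue gap, rank bound, randomness or condition number. The exponent of its running time depends on the angle bound and we do not compute it, so the result locates the boundary of tractability without supplying a practical method.

## 2. Problem Setup

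Let $X^s,X^t\in\mathbb R^d$ be source and target inputs with nonsingular second moments $\Sigma_s,\Sigma_t$. Following Gulrajani & Hashimoto (2022), a linear map $T$ is *admissible* if $TX^t\overset d=X^s$, and *label-preserving* if it aligns the conditional label distributions. We seek a map $T^*$ with both properties.

A *reference* is a known linear map $T_0$ with $T_0\Sigma_tT_0^\top=\Sigma_s$. Examples are the covariance alignment map of Sun et al. (2016) and the unique symmetric positive-definite solution of this equation. Our assumption is that for every $u\neq0$,

$$\frac{\mathbb E[(u^\top T^*X^t)(u^\top T_0X^t)]}{u^\top\Sigma_su}\ \ge\ \cos\theta. \tag{1}$$

The left side is an uncentered correlation. With the positive-definite reference, $\theta=0$ is the linear setting of Courty et al. (2016).

Replace $X^s$ by $\Sigma_s^{-1/2}X^s$ and $X^t$ by $\Sigma_s^{-1/2}T_0X^t$. Both domains are now whitened, the reference is $I$, and the true map is an orthogonal matrix $R^*$. We work in these coordinates throughout. Condition (1) says that $R^*$ lies in

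$$\mathcal B_\theta=\{R\in O(d):\operatorname{Re}R\succeq\cos\theta\, I\}=\{R\in O(d):\|R-I\|_{op}\le2\sin(\theta/2)\},$$

where $\operatorname{Re}R=(R+R^\top)/2$.

Write $M^s=\mathbb E[(X^s)^{\otimes3}]$ and $M^t=\mathbb E[(X^t)^{\otimes3}]$. Tensors carry the Frobenius norm, and $R\cdot A=R^{\otimes3}A$. An admissible map satisfies $R\cdot M^t=M^s$. For a matrix $Z$, put

$$\widehat Z=Z\otimes I\otimes I+I\otimes Z\otimes I+I\otimes I\otimes Z,$$

so that $e^Z\cdot A=e^{\widehat Z}A$. Define

$$\gamma(A)=\min\{\|\widehat ZA\|:\ Z^\top=-Z,\ \|Z\|_F=1\}.$$

This is the smallest singular value of an explicit matrix. It vanishes exactly when $A$ has a continuous family of orthogonal symmetries.

## 3. Tractability Conditions for Domain Maps

We first characterize identifiability within $\mathcal B_\theta$. We then give the algorithm, and combine the two into a guarantee on target error.

### 3.1. Identifiability near a reference

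Below $60°$, discrete symmetries cannot produce spurious maps.

**Proposition 3.1.** *Let $0<\theta<\pi/3$ and $K_\theta=3\theta/\sin3\theta$. For every third-order tensor $A$ and all $R,R'\in\mathcal B_\theta$,*

$$\gamma(A)\,\|R-R'\|_F\le K_\theta\,\|R\cdot A-R'\cdot A\|.$$

*The map $R\mapsto R\cdot A$ is injective on $\mathcal B_\theta$ if and only if $\gamma(A)>0$.*

*Proof.* The vectors $Rx$ and $R'x$ are both within angle $\theta$ of $x$, so $Z=\log(R^\top R')$ has operator norm at most $2\theta$. The eigenvalues of $\widehat Z$ are therefore $\mathrm i\phi$ with $|\phi|\le6\theta$. On this range $|\phi|\le K_\theta|e^{\mathrm i\phi}-1|$, which gives $\|\widehat ZA\|\le K_\theta\|e^{\widehat Z}A-A\|$. Also $\|R-R'\|_F\le\|Z\|_F$. Conversely, if $\widehat ZA=0$ with $Z\ne0$, then $e^{\tau Z}$ fixes $A$ and lies in $\mathcal B_\theta$ for small $\tau$. □

The angle cannot be increased: rotations by $60°$ and $-60°$ both send the planar cubic $\operatorname{Re}z^3$ to its negative.

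### 3.2. Efficiently matching third moments

Uniqueness does not make the matching loss benign. For the same planar cubic, let the true angle be $50°$ and search over $[-55°,55°]$. The endpoint $-55°$ is a spurious local minimum. In the plane one can simply solve for the angle. In higher dimensions the planes of rotation are unknown, and candidate maps do not commute.

**Theorem 3.2.** *Fix $0<\theta<\theta'<\pi/3$. There are a constant $C=C(\theta,\theta')$ and a deterministic algorithm with the following property. Given any rational $A,B\in(\mathbb R^d)^{\otimes3}$ and $\delta\in(0,1)$, it returns $G\in\mathcal B_{\theta'}$ such that*

$$\|G\cdot A-B\|\le C\min_{R\in\mathcal B_\theta}\|R\cdot A-B\|+\delta.$$

*Its running time is polynomial in the input length and $\log(1/\delta)$.*

*Proof.* Given in Appendices A.1–A.3. □

The algorithm halves the residual in each round, until it reaches a constant multiple of the optimum. Let $G$ be the current map, $r=G^\top\cdot B-A$, and $\psi(x)=x/(e^x-1)$. Since $\psi$ has no pole in $|x|<2\pi$, for $\|Z\|_{op}<2\pi/3$ we have

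$$(Ge^Z)\cdot A=B\quad\Longleftrightarrow\quad\widehat ZA=\psi(\widehat Z)\,r.$$

In the second equation the nonlinearity acts only on $r$. Truncating $\psi$ at constant degree thus costs a small fraction of the current residual, however small that residual is.

We solve a moment relaxation of the truncated equation. It returns a *pseudo-expectation* $\tilde{\mathbb E}$, a linear functional that imitates a distribution over solutions. To extract one map, we take the Riemannian mean of a constant number of independent copies. This mean has three properties:

- A mean of solutions is again a solution.
- Each copy has little influence on it in operator norm, so it concentrates at a rate independent of $d$.
- It can be approximated by a *Lie polynomial* $L$, meaning a linear combination of nested commutators. This keeps the approximation error proportional to $\|r\|$ rather than $\|A\|$.

**Algorithm 1** REFINE

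> **Requires:** an angle $\theta_1$, integers $k,J,D$, a Taylor polynomial $p$ of $\exp$, and a Lie polynomial $L$. These depend only on $\theta,\theta'$ and are fixed in Appendix A.3.
> **Inputs:** tensors $A,B$ and accuracy $\delta$.
>
> Set $G\leftarrow I$. Repeat $O(\log(2+\|A-B\|/\delta))$ times:
>
> 1. Set $r\leftarrow G^\top\cdot B-A$. If $r=0$, return $G$.
> 2. Minimize $\tilde{\mathbb E}\|\widehat ZA-\psi_J(\widehat Z)r\|^2$ over degree-$2D$ pseudo-expectations on skew matrices $Z$, subject to $Z^\top Z\preceq(2\theta')^2I$ and $\operatorname{Re}(G\,p(Z))\succeq\cos\theta_1I$. Here $\psi_J$ is the degree-$J$ Taylor polynomial of $\psi$.
> 3. Set $\bar L\leftarrow\tilde{\mathbb E}^{\otimes k}L(Z_1,\dots,Z_k)$ and $G\leftarrow Ge^{\bar L}$.
>
> **Return** $G$.

### 3.3. Certifying target-domain error

Theorem 3.2 allows arbitrary errors in the tensors. The quantity $\epsilon$ below may therefore include both sampling error and misspecification.

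**Corollary 3.3.** *Fix $0<\theta<\theta'<\pi/3$. Suppose $R^*\in\mathcal B_\theta$, $\|R^*\cdot A-B\|\le\epsilon$ and $\gamma(A)>0$. Let $G$ be the output of REFINE with $0<\delta\le\epsilon$. Then*

$$\|G-R^*\|_F\le\Delta:=\frac{K_{\theta'}\,(\|G\cdot A-B\|+\epsilon)}{\gamma(A)}=O\!\left(\frac{\epsilon}{\gamma(A)}\right).$$

*If $R^*$ is admissible, the following also hold.*

1. *If $\gamma(M^t)>0$ and $\alpha\le1$, then empirical moments from $O\big(\mathbb E\|X^t\|^6/(\alpha\,\gamma(M^t))^2\big)$ whitened samples per domain give $\|G-R^*\|_F\le\alpha$ with probability at least $0.9$.*
2. *If $R^*$ is label-preserving and $x\mapsto\ell(h_s(x),y)$ is $\lambda$-Lipschitz for every $y$, then the target and source losses satisfy $\mathcal L_T(h_s\circ G)\le\mathcal L_S(h_s)+\lambda\Delta$.*

*Proof.* The first bound is Proposition 3.1 on $\mathcal B_{\theta'}$, followed by Theorem 3.2. An empirical third moment from $n$ samples has mean squared error at most $\mathbb E\|X^t\|^6/n$, and $\gamma(A)\ge\gamma(M^t)-3\|A-M^t\|$. Markov's inequality gives part 1. Part 2 follows from $\mathbb E\|(G-R^*)X^t\|^2=\|G-R^*\|_F^2$. □

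Given $\epsilon$, the radius $\Delta$ is computed without target labels. It covers all maps in $\mathcal B_\theta$ that match the moments to within $\epsilon$, so it provides a worst-case bound over maps without random restarts.

## 4. Hardness at and beyond the Threshold

We now show that the obstacle at $60°$ is computational as well as statistical. For $\mathcal T\subseteq O(d)$, call an instance *$c$-regular on $\mathcal T$* if:

- both domains are whitened and have densities at most twice the standard Gaussian density;
- $R^*\in\mathcal T$ is exactly admissible;
- $\|R\cdot M^t-M^s\|\ge d^{-c}\|R-R^*\|_F$ for all $R\in\mathcal T$.

On such instances, minimizing the empirical moment loss over $\mathcal T$ recovers $R^*$ from polynomially many samples. An algorithm *efficiently recovers* the map if, using samples from both domains and time $\mathrm{poly}(d)$, it returns a matrix within Frobenius distance $1/10$ of $R^*$ with probability at least $2/3$.

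**Theorem 4.1.** *There is a constant $c$ such that, unless NP = RP, no algorithm efficiently recovers the map on all instances that have $R^*\in\mathcal B_{\pi/3}$ and are $c$-regular on $\mathcal B_{\pi/2}$.*

*Proof.* Given in Appendix A.5. □

Since $R^*$ is interior to $\mathcal B_{\pi/2}$, regularity implies $\gamma(M^t)\ge d^{-c}$. Hence Corollary 3.3 solves this same problem once $\pi/3$ is replaced by any smaller constant.

The instances in Theorem 4.1 may have spurious maps outside $\mathcal B_{\pi/2}$. One might hope that excluding all symmetries would make a reference unnecessary. Under a standard lattice assumption, it does not.

**Theorem 4.2.** *There is a constant $c$ with the following property. Suppose an algorithm efficiently recovers the map on all instances that are $c$-regular on $O(d)$. Then Learning with Errors in dimension $n$ is solvable in polynomial time for some polynomial modulus $q$ and inverse-polynomial noise rate $\alpha>2\sqrt n/q$.*

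*Proof.* Given in Appendix A.6. □

By Regev (2009, Theorem 1.1), such a solver gives a polynomial-time quantum algorithm approximating the worst-case shortest independent vectors problem within a factor $\tilde O(n/\alpha)$.

## 5. Related Work

**Domain Mapping** Gulrajani & Hashimoto (2022) supply the framework and the use of whitened third moments. Shrestha et al. (2026) identify nonlinear maps using Jacobian sparsity and one paired example. Syrota et al. (2026) identify isometries between data manifolds, and give a convex recovery method when points have distinct distance distributions. Our algorithm concerns linear maps and needs a reference, but it uses no pairs and accepts every third moment.

**Tensor Isomorphism** Chen et al. (2024) prove graph isomorphism hardness for orthogonal tensor isomorphism. The closest algorithmic results are the average-case algorithms of Chizewer et al. (2026) and the principal-component method of Helmer et al. (2026). We know of no earlier polynomial-time guarantee for arbitrary tensors on a neighborhood of constant operator-norm radius. Proposition 3.1 is a quantitative form of the classical fact that Lie groups have no small subgroups.

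**Relaxations and Means** We use moment relaxations (Lasserre, 2001), and the principle of Barak et al. (2014) that a procedure for combining solutions can become a rounding algorithm. The mean is that of Karcher (1977); Pennec & Arsigny (2013) study it on Lie groups. Convexity of operator-norm balls of unitaries is known (Andruchow & Larotonda, 2010). The new steps are the operator-norm stability of the mean up to $60°$ and its use for rounding with error relative to the residual.

**Hardness** Lubiw (1981) showed that restricting the allowed images of vertices makes graph isomorphism NP-complete. Bürgisser et al. (2024) connect approximate torus orbit problems to lattices, and Theorem 4.2 builds on that connection. It also uses the powers-of-two encoding of Micciancio & Peikert (2012). In the hard distributions of Bruna et al. (2021), low moments reveal almost nothing. In ours, the third moment determines the answer.

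## 6. Conclusions

Third moments can make a linear domain map identifiable while leaving it computationally out of reach. A reference with correlation bounded above $1/2$ in every direction removes the computational obstacle, and unless NP = RP the constant $1/2$ is the exact boundary. Two questions remain open: whether a practical algorithm reaches this boundary, and whether correlations between $0$ and $1/2$ suffice when the third moment is robustly free of all symmetries.

## References

Andruchow, E. and Larotonda, G. The rectifiable distance in the unitary Fredholm group. *Studia Mathematica*, 2010.

Barak, B., Kelner, J., and Steurer, D. Rounding sum-of-squares relaxations. *STOC*, 2014.

Bruna, J., Regev, O., Song, M. J., and Tang, Y. Continuous LWE. *STOC*, 2021.

Bürgisser, P., Doğan, M. L., Makam, V., Walter, M., and Wigderson, A. Complexity of robust orbit problems for torus actions and the abc-conjecture. *CCC*, 2024.

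Chen, Z., Grochow, J. A., Qiao, Y., Tang, G., and Zhang, C. On the complexity of isomorphism problems for tensors, groups, and polynomials III: actions by classical groups. *ITCS*, 2024.

Chizewer, J., Everett, S., Mithal, D., and Qiao, Y. Random tensor isomorphism under orthogonal and unitary actions. arXiv:2603.27128, 2026.

Courty, N., Flamary, R., Tuia, D., and Rakotomamonjy, A. Optimal transport for domain adaptation. *IEEE TPAMI*, 2016.

Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

Gulrajani, I. and Hashimoto, T. B. Identifiability conditions for domain adaptation. *ICML*, 2022.

Helmer, M., Hong, D., and Hong, H. Certificate for orthogonal equivalence of real polynomials by polynomial-weighted principal component analysis. arXiv:2601.06148, 2026.

Helton, J. W. and McCullough, S. A Positivstellensatz for non-commutative polynomials. *Transactions of the AMS*, 2004.

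Karcher, H. Riemannian center of mass and mollifier smoothing. *Communications on Pure and Applied Mathematics*, 1977.

Lasserre, J. B. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 2001.

Lubiw, A. Some NP-complete problems similar to graph isomorphism. *SIAM Journal on Computing*, 1981.

Micciancio, D. and Peikert, C. Trapdoors for lattices: simpler, tighter, faster, smaller. *EUROCRYPT*, 2012.

Pennec, X. and Arsigny, V. Exponential barycenters of the canonical Cartan connection and invariant means on Lie groups. In *Matrix Information Geometry*, 2013.

Pironio, S., Navascués, M., and Acín, A. Convergent relaxations of polynomial optimization problems with noncommuting variables. *SIAM Journal on Optimization*, 2010.

Regev, O. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 2009.

Richardson, E. and Weiss, Y. The surprising effectiveness of linear unsupervised image-to-image translation. *ICPR*, 2021.

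Shrestha, S., Timilsina, S., Nguyen, H.-S., and Fu, X. Domain transfer becomes identifiable via a single alignment. arXiv:2605.17918, 2026.

Sun, B., Feng, J., and Saenko, K. Return of frustratingly easy domain adaptation. *AAAI*, 2016.

Syrota, S., Lopez I Serrano, A., Franck, J., and Hauberg, S. Identifiable alignment of unpaired representations. arXiv:2611.11460, 2026.

Valiant, L. G. and Vazirani, V. V. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.

## A. Proofs

### A.1. Means of unitaries

In A.1 and A.2 we work in an arbitrary unital complex C\*-algebra. There $\mathcal B_\theta$ denotes the unitaries with $\operatorname{Re}g=(g+g^*)/2\succeq\cos\theta$, and logarithms are principal. This generality is what will make the degree of the relaxation independent of $d$.

We use two standard facts. First, for $|x|<2\pi$,

$$\psi(x)=1-\frac x2+\sum_{j\ge1}b_jx^{2j},\qquad\sum_{j\ge1}|b_j|x^{2j}=1-\frac x2\cot\frac x2.$$

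Second, in a Banach Lie group, if $m'=mX$ and $\xi=\log(m^{-1}g)$ with $g$ fixed, then

$$\xi'=-\psi(\operatorname{ad}\xi)X. \tag{2}$$

**Lemma A.1.** *Let $g\in\mathcal B_\alpha$ and $g'\in\mathcal B_\beta$ with $\alpha,\beta<\pi/2$. Then $Z=\log(g^*g')$ has norm at most $\alpha+\beta$. If $\alpha=\beta$, then $ge^{\tau Z}\in\mathcal B_\alpha$ for all $\tau\in[0,1]$.*

*Proof.* The first claim is the triangle inequality for the angles between $x$, $gx$ and $g'x$ in a faithful representation.

For the second, let $m=ge^{Z/2}$. Then $g+g'=mP$, where $P=e^{Z/2}+e^{-Z/2}\succeq2\cos\alpha$. For $\lambda$ in the spectrum of $m$, take a state $\omega$ with $\omega(m)=\lambda$. Since $|\lambda|=1$, Cauchy–Schwarz gives $\omega(mX)=\lambda\omega(X)$ for every $X$. Thus $\lambda\omega(P)=\omega(g)+\omega(g')$ lies in the convex sector $|\arg z|\le\alpha$. Hence $m\in\mathcal B_\alpha$. Repeated bisection and continuity finish the proof. □

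**Lemma A.2.** *Let $\theta<\pi/3$ and $g_1,\dots,g_k\in\mathcal B_\theta$. For each probability vector $w$ there is a unique $m=m(w)\in\mathcal B_\theta$ with*

$$\sum_iw_iZ_i=0,\qquad Z_i=\log(m^*g_i). \tag{3}$$

*The operator $\Phi=\sum_iw_i\psi(\operatorname{ad}Z_i)$ satisfies $\|\Phi-1\|\le0.95$. Along a segment of weights,*

$$m'=mX,\qquad X=\Phi^{-1}\sum_iw_i'Z_i,\qquad\|X\|\le42\|w'\|_1. \tag{4}$$

*Proof.* **Step 1: the bound on $\Phi$ at any solution in $\mathcal B_\theta$.** Write $Z_i=\mathrm iH_i$, so $\|H_i\|\le t:=2\pi/3$. Put

$$C=\sum_iw_i\cos H_i,\qquad S=\sum_iw_i\sin H_i.$$

By (3), $S=\sum_iw_i(\sin H_i-H_i/2)$. Therefore

$$\|S\|\le\max_{|x|\le t}|\sin x-x/2|=\tfrac{\sqrt3}2-\tfrac\pi6<0.343.$$

The operator $m(C+\mathrm iS)=\sum_iw_ig_i$ has real part at least $1/2$. Let $\lambda$ be in the spectrum of $C$, and take unit vectors $x$ with $(C-\lambda)x\to0$. Then

$$\tfrac14\le\|(C+\mathrm iS)x\|^2=\lambda^2+\|Sx\|^2+o(1),\qquad\tfrac12\le\lambda\operatorname{Re}\langle x,mx\rangle+0.343+o(1).$$

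The first inequality gives $|\lambda|\ge0.36$. The second gives $\lambda>0$, because $\operatorname{Re}m\succeq0$. So $C\succeq0.36$. Since $x^2\le\frac23t^2(1-\cos x)$ on $[-t,t]$,

$$v:=\Big\|\sum_iw_iH_i^2\Big\|\le\tfrac23(0.64)\,t^2.$$

For $a,b\ge1$, operator Cauchy–Schwarz gives

$$\Big\|\sum_iw_iZ_i^aXZ_i^b\Big\|\le\Big\|\sum_iw_iH_i^{2a}\Big\|^{1/2}\|X\|\,\Big\|\sum_iw_iH_i^{2b}\Big\|^{1/2}\le t^{a+b-2}v\|X\|.$$

The final bound also holds when one exponent is zero and the other is positive and even. Expanding the commutators gives $\|\sum_iw_i(\operatorname{ad}Z_i)^{2j}\|\le(2t)^{2j}v/t^2$. The linear term of $\Phi$ vanishes by (3), so

$$\|\Phi-1\|\le(1-t\cot t)\,v/t^2\le2.21\cdot\tfrac23\cdot0.64<0.95.$$

**Step 2: solutions cannot leave the ball.** Suppose $m$ solves (3) and $\mu=\|\log m\|\in(\theta,\pi/2)$. Assume $e^{\mathrm i\mu}$ is in its spectrum; the other sign is symmetric. Take a state with $\omega(m)=e^{\mathrm i\mu}$, and put $\sigma=\mu-\theta$.

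Both $m$ and $e^{\mathrm i\sigma}g_i$ lie in $\mathcal B_\mu$. By Lemma A.1, so does $me^{\mathrm i\tau(H_i+\sigma)}$ for $\tau\in[0,1]$. It follows that $\operatorname{Im}\omega(e^{\mathrm i\tau(H_i+\sigma)})\le0$. Differentiating at zero gives $\omega(H_i)\le-\sigma$ for every $i$, contradicting (3).

**Step 3: continuation.** By Step 1 and the implicit function theorem, a solution in $\mathcal B_\theta$ continues locally and uniquely along any segment of weights. By Step 2 it remains in $\mathcal B_\theta$. Differentiating (3) and using (2) gives (4), since $\|\Phi^{-1}\|\le20$. The speed is bounded and the ball is closed, so the solution extends over the whole segment.

At $w=e_1$ the only solution is $g_1$. Continuing from this vertex proves existence, and continuing back to it proves uniqueness. □

### A.2. Approximating the mean by a Lie polynomial

Let $\mathcal A_1,\mathcal A_2,\mathcal A_3$ be mutually commuting unital C\*-algebras on a Hilbert space $\mathcal H$, and let $\mathcal A$ be their direct sum. For skew-adjoint $Z=(Z^{(1)},Z^{(2)},Z^{(3)})\in\mathcal A$, put $\widehat Z=Z^{(1)}+Z^{(2)}+Z^{(3)}$. This map preserves commutators. A unitary $g\in\mathcal A$ acts on $\mathcal H$ by $g\cdot b=g^{(1)}g^{(2)}g^{(3)}b$.

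Expanding a Lie polynomial and grouping monomials by their last letter, we write

$$L(x_1,\dots,x_k)=\sum_iL_i(x_1,\dots,x_k)\,x_i.$$

**Lemma A.3.** *Fix $0<\theta<\pi/3$, $k$ and $\eta>0$. There is a real Lie polynomial $L$, depending only on these parameters, with the following property. Let $G\in\mathcal B_\theta\subset\mathcal A$, and let $Z_1,\dots,Z_k$ be skew-adjoint with $\|Z_i\|\le2\theta$ and $Ge^{Z_i}\in\mathcal B_\theta$. Let $m$ be the equally weighted mean of the $Ge^{Z_i}$, and put $W=\log(G^*m)$. Then*

$$\|L(Z)-W\|\le\eta,\qquad\Big\|\sum_iL_i(\widehat Z)\,\psi(\widehat Z_i)-\psi(\widehat W)\Big\|\le\eta.$$

*Proof.* Consider the group of pairs $(g,b)$, with $g\in\mathcal A$ unitary and $b\in\mathcal H$, under the product $(g,b)(g',b')=(gg',b+g\cdot b')$. Its Lie algebra consists of pairs $(Z,a)$, normed by $\|Z\|+\|a\|$, with bracket

$$[(Z,a),(Z',a')]=([Z,Z'],\ \widehat Za'-\widehat{Z'}a).$$

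For $\|Z\|<2\pi/3$ we have the smooth logarithm $\log(e^Z,b)=(Z,\psi(\widehat Z)b)$. Representing $(Z,a)$ by the block operator $\begin{pmatrix}\widehat Z&a\\0&0\end{pmatrix}$ shows that every Lie polynomial satisfies

$$L\big((Z_1,a_1),\dots,(Z_k,a_k)\big)=\Big(L(Z),\ \sum_iL_i(\widehat Z)a_i\Big). \tag{5}$$

Fix a unit vector $r\in\mathcal H$. Define the points $y_0=(G,0)$ and $y_i=(Ge^{Z_i},G\cdot r)$ for $i\ge1$. We move a base point $y(\tau)$ from $y_0$ to $(m,G\cdot r)$ and track

$$\xi_i(\tau)=\log(y(\tau)^{-1}y_i),\qquad0\le i\le k.$$

Initially $\xi_0=0$ and $\xi_i=(Z_i,\psi(\widehat Z_i)r)$. At the end, $-\xi_0=(W,\psi(\widehat W)r)$. By (5), it suffices to approximate the final $-\xi_0$ by a Lie polynomial in the initial values. The approximation must be uniform over the algebras, the operators and $r$.

The path has two stages. In both, the unitary part of $y(\tau)$ stays in $\mathcal B_\theta$. So the first component of each $\xi_i$ has norm at most $2\theta$, and the second is bounded in terms of $\theta$.

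Fix $t_1\in(2\theta,2\pi/3)$. If $\xi=(Z,a)$ with $\|Z\|\le t_1$ and $a$ bounded, then $\operatorname{ad}\xi$ is block triangular, and its diagonal blocks have norm at most $3t_1<2\pi$. Hence $\|(\operatorname{ad}\xi)^j\|=O((1+j)(3t_1)^j)$. The series for $\psi(\operatorname{ad}\xi)$ and its derivative in $\xi$ therefore converge uniformly on this region.

*Stage 1.* Take $y(\tau)=y_0\exp(\tau X)$, where $X$ is the initial value of $\xi_1$. This path ends at $y_1$, and Lemma A.1 keeps it in the ball. The $\xi_i$ obey (2) with constant $X$.

*Stage 2.* Take $y(\tau)=(m(w(\tau)),G\cdot r)$, where $w(\tau)$ runs linearly from $e_1$ to the uniform weights. Now $\xi_1,\dots,\xi_k$ lie in the subalgebra with zero second component, and we regard them as variables in that subalgebra. All the $\xi_i$ obey (2), with $X$ in the subalgebra given by (4). On a neighborhood of the trajectory of uniform size, $\|\Phi-1\|\le0.96$ on the subalgebra. So $\Phi^{-1}$ is given there by a uniformly convergent Neumann series.

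In each stage, the vector field is bounded and Lipschitz on a neighborhood of the trajectory, and is a uniform limit of Lie polynomial fields there. All constants depend only on $\theta$ and $k$. Euler's method with truncated series therefore approximates the stage uniformly to any accuracy, and its output is a tuple of Lie polynomials in the initial data.

Choose such a polynomial for Stage 2 first. It is uniformly continuous on bounded subsets of the full Lie algebra. Composing it with a sufficiently accurate polynomial for Stage 1 gives $L$. □

### A.3. Proof of Theorem 3.2

**The relaxation.** Fix $\theta<\theta_1<\theta_2<\theta'$. Let $p$ be a Taylor polynomial of $\exp$ whose error on $|x|\le2\theta'$ is less than both $\cos\theta-\cos\theta_1$ and $\cos\theta_1-\cos\theta_2$. Given $G\in\mathcal B_{\theta'}$, impose on a skew matrix $Z$ the constraints

$$(2\theta')^2I+Z^2\succeq0,\qquad\operatorname{Re}(G\,p(Z))-\cos\theta_1I\succeq0. \tag{6}$$

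They hold for $Z=\log(G^\top R)$ whenever $R\in\mathcal B_\theta$. They imply $Ge^Z\in\mathcal B_{\theta_2}$, also for operators.

A degree-$2D$ pseudo-expectation is a linear functional on polynomials of degree at most $2D$ in the entries of $Z$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}[u^\top Qu]\ge0$. Here $Q$ is $I$ or either matrix in (6), and $u$ is any vector polynomial with $2\deg u+\deg Q\le2D$. These are semidefinite constraints of size $d^{O(D)}$.

We also write $\tilde{\mathbb E}$ for the product functional on copies $Z_1,\dots,Z_{k+1}$. It satisfies the same inequalities for each copy, because tensor products of positive semidefinite matrices are positive semidefinite. Thus $\|u\|_\sim=(\tilde{\mathbb E}\|u\|^2)^{1/2}$ is a seminorm, and $\|\tilde{\mathbb E}u\|\le\|u\|_\sim$.

**Transferring operator inequalities.** We use the following theorem (Helton & McCullough, 2004; see also Pironio et al., 2010).

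> Consider finitely many noncommuting variables subject to finitely many polynomial equations and Hermitian inequalities $Q\succeq0$, which explicitly bound $x^*x$ and $xx^*$ for each variable $x$. Suppose a Hermitian polynomial is bounded below by a positive constant on all tuples of Hilbert space operators satisfying the constraints. Then, modulo the equations, it is a finite sum of terms $f^*Qf$, with $Q$ equal to $1$ or to a constraint.

Take unitary variables $G^{(l)}$ and skew-adjoint variables $Z_i^{(l)}$, for $l=1,2,3$ and $i\le k+1$. Require variables with different $l$ to commute. For each $l$ impose $\operatorname{Re}G^{(l)}\succeq\cos\theta'$ and (6). Call an operator tuple satisfying these constraints a *model*.

Into a certificate supplied by the theorem, substitute $G$ and the matrices of indeterminates $Z_i$, acting on slot $l$ of a tensor. All the equations then hold identically. Consequently, if a polynomial $P$ has $\sup_{\text{models}}\|P\|<\beta$, then

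$$\|Pu\|_\sim\le\beta\|u\|_\sim \tag{7}$$

for every tensor-valued polynomial $u$. This requires only that $D$ be large in terms of $P$, $\beta$ and $\deg u$, independently of $d$ and $G$. Strict Hermitian lower bounds transfer in the same way.

**Choice of constants.** Implied constants below depend only on the angles. Let $k$ be large, and take $L$ from Lemma A.3 with angle $\theta'$ and $\eta=1/k$. Let $\Lambda\ge1$ exceed the supremum of every $\|L_i(\widehat Z)\|$ over models. Choose $J$ so that the Taylor polynomials $\psi_J$ and $\exp_J$ have error at most $\zeta=1/(k^2\Lambda)$ on $|x|\le6\theta'$.

Let $L^{[j]}$ be $L$ with $Z_j$ replaced by $Z_{k+1}$. In every model:

- (a) $\|L\|\le\theta'+\theta_2+1/k<2\theta'$.
- (b) $\|L-L^{[j]}\|=O(1/k)$.
- (c) $\operatorname{Re}(G\exp_J(L))\succeq\cos\theta_2-O(1/k)$.
- (d) $\|\sum_iL_i(\widehat Z)\psi_J(\widehat Z_i)-\psi_J(\widehat L)\|=O(1/k)$.

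Claims (a) and (c) hold because the mean lies in $\mathcal B_{\theta_2}$. For (b), move weight $1/k$ from point $j$ to point $k+1$. By (4) and (2), $W$ moves by $O(1/k)$. Claim (d) follows from Lemma A.3, the choice of $\zeta$, and the Lipschitz continuity of $\psi$ on operators of norm at most $6\theta'$.

Choose $D$ large enough to transfer these bounds, and the bound by $\Lambda$, in the finitely many degrees used below.

**Concentration.** Let $\bar L=\tilde{\mathbb E}L$. It is real and skew, and $\|\bar L\|_{op}\le2\theta'$ by (a).

For a fixed vector $x$, decompose $u=Lx$ as $\sum_{S\subseteq[k]}u_S$, where

$$u_S=\prod_{j\in S}(1-\tilde{\mathbb E}_j)\prod_{j\notin S}\tilde{\mathbb E}_j\,u$$

and $\tilde{\mathbb E}_j$ acts on copy $j$. The $u_S$ are orthogonal, and $\|u-u^{[j]}\|_\sim^2=2\sum_{S\ni j}\|u_S\|_\sim^2$. This gives the Efron–Stein inequality, and with (b),

$$\|(L-\bar L)x\|_\sim^2\le\tfrac12\sum_j\|(L-L^{[j]})x\|_\sim^2=O(1/k)\|x\|^2. \tag{8}$$

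The same bound holds on each slot of a fixed tensor.

In the identity $L^j-\bar L^j=\sum_{a<j}L^a(L-\bar L)\bar L^{j-1-a}$, the rightmost factor is deterministic. So (7), (a) and (8) bound each term, and likewise for $\widehat L$. Sum against the Taylor coefficients. Since $6\theta'<2\pi$, the sums are bounded uniformly in $J$, and

$$\|\tilde{\mathbb E}\exp_J(L)-e^{\bar L}\|_{op}=O(k^{-1/2}),\qquad\|\tilde{\mathbb E}\,\psi_J(\widehat L)-\psi(\widehat{\bar L})\|_{op}=O(k^{-1/2}). \tag{9}$$

By (c), $\operatorname{Re}(Ge^{\bar L})\succeq\cos\theta_2-O(k^{-1/2})$. For large $k$, the next iterate lies in $\mathcal B_{\theta'}$ with constant slack.

**Progress.** Let $R\in\mathcal B_\theta$ attain the minimum residual $\epsilon$, and let $\rho=\|r\|$. For $Z=\log(G^\top R)$ we have $e^{\widehat Z}A-A=r+e$ with $\|e\|=\epsilon$. Hence $\widehat ZA=\psi(\widehat Z)(r+e)$, and

$$\|\widehat ZA-\psi_J(\widehat Z)r\|\le K_{\theta'}\epsilon+\zeta\rho.$$

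This $Z$ is feasible. Solving the relaxation to additive error $(\zeta\rho)^2$ therefore gives, for every copy,

$$\|\widehat Z_iA-\psi_J(\widehat Z_i)r\|_\sim\le K_{\theta'}\epsilon+2\zeta\rho. \tag{10}$$

Because $L$ is a Lie polynomial, $\widehat L=\sum_iL_i(\widehat Z)\widehat Z_i$. Thus

$$\widehat{\bar L}A=\tilde{\mathbb E}\sum_iL_i(\widehat Z)\,\widehat Z_iA.$$

Replace each $\widehat Z_iA$ by $\psi_J(\widehat Z_i)r$ using (7) and (10), and then apply (d) and (9). We obtain

$$\|\widehat{\bar L}A-\psi(\widehat{\bar L})r\|\le k\Lambda K_{\theta'}\epsilon+O(k^{-1/2})\rho.$$

The operator $\psi(\widehat{\bar L})^{-1}=\int_0^1e^{\tau\widehat{\bar L}}\,d\tau$ has norm at most one. Applying it, and taking $k$ large, gives

$$\|(Ge^{\bar L})\cdot A-B\|=\|e^{\widehat{\bar L}}A-A-r\|\le k\Lambda K_{\theta'}\epsilon+\rho/2.$$

Iterating proves the bound with $C=2k\Lambda K_{\theta'}$.

**Bit complexity.** We may take $\theta'$ and $\cos\theta_1$ rational, decreasing $\theta'$ slightly if needed. The first constraint in (6) bounds all pseudo-moments by $d^{O(D)}$. The point $Z=\log G^\top$ satisfies (6) with constant slack. The uniform distribution on a small cube around it gives a feasible point surrounded by a feasible ball of radius $d^{-O(D)}$. The ellipsoid method therefore returns an exactly feasible, nearly optimal point in polynomial time (Grötschel et al., 1988).

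The entries of $L$ have constant degree, so $\bar L$ is computable in polynomial time. After each round, round the Cayley transform of $Ge^{\bar L}$ to a rational skew matrix. This gives a rational orthogonal iterate. Polynomially many bits keep it in $\mathcal B_{\theta'}$ and change the residual by at most $\delta/4$. □

### A.4. Encoding equations between angles

Let $d=2N+1$, with coordinates $(t,z_1,\dots,z_N)\in\mathbb R\times\mathbb C^N$. We identify cubic forms with symmetric tensors. Let $\mathcal D=\{1\}\times O(2)^N$, and put

$$F=t^3+3t\sum_{i=1}^Ni\,|z_i|^2.$$

A *weight* is a vector $w\in\mathbb Z^N$ with $\|w\|_1=3$. Let $z^w$ be the corresponding cubic monomial, with $\bar z_i$ used for negative entries. Given weights $w_1,\dots,w_m$, distinct up to sign, and phases $\beta_j$, put

$$h=\sum_{j=1}^mj\operatorname{Re}(e^{\mathrm i\beta_j}z^{w_j}).$$

The planes spanned by $\operatorname{Re}z^{w_j}$ and $\operatorname{Im}z^{w_j}$ are mutually orthogonal, and these forms have norms between two absolute constants. Rotating the coordinates by angles $\phi\in\mathbb R^N$ rotates the $j$th plane by $w_j\cdot\phi$. Note that $m\le d^3$.

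**Lemma A.4.** *There is $\kappa=1/\mathrm{poly}(d)$ such that $f=F+\kappa h$ has the following property. For all $R\in O(d)$ and $D^*\in\mathcal D$, some $D\in\mathcal D$ satisfies*

$$\|R-D\|_F+\|D\cdot h-D^*\cdot h\|\le\mathrm{poly}(d)\,\|R\cdot f-D^*\cdot f\|.$$

*Proof.* Multiplying by $(D^*)^{-1}$, assume $D^*=I$. Let $D$ be a nearest point of $\mathcal D$ to $R$. Put $u=\|R-D\|_F$, $v=\|D\cdot h-h\|$ and $\rho=\|R\cdot f-f\|$. Let $P$ be a sufficiently large polynomial in $d$, so that in particular $\rho,v\le P$ for $\kappa\le1$.

The Gram matrix of the $d\times d^2$ flattening of $F$ is diagonal. Its value is $2i^2$ on plane $i$ and $1+2\sum_ii^2$ on the $t$ axis. These values differ by at least one, and the Gram matrix is equivariant. So $R$ is within $\mathrm{poly}(d)\|R\cdot F-F\|$ of a block-diagonal orthogonal matrix. Reversing $t$ sends $F$ to $-F$, which is excluded when $\|R\cdot F-F\|$ is below a suitable inverse polynomial. Since always $u\le2\sqrt d$, we get

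$$u\le P\|R\cdot F-F\|\le P(\rho+\kappa v+\kappa Pu).$$

Let $\Pi$ be the orthogonal projection onto the span of the planes of all weights. Write $R=(I+E)D$. Every monomial of $F$ and of $\widehat EF$ contains $t$ or some $|z_i|^2$, so $\Pi F=\Pi\widehat EF=0$. Hence $\|\Pi(R\cdot F)\|\le Pu^2$. Projecting $R\cdot f-f$ gives

$$\kappa v\le\rho+Pu^2+\kappa Pu.$$

Take $\kappa=1/(20P^4)$. The first display gives $u\le2P(\rho+\kappa v)$. Substituting into the second gives $\kappa v\le10P^4\rho+\kappa v/2$. Both $u$ and $v$ are therefore at most $\mathrm{poly}(d)\rho$. □

**From cubics to distributions.** Let $\varphi$ be the standard Gaussian density and $U\sim\varphi$. For a cubic $g$ with $\|g\|\le\|f\|$, let $P_g$ have density

$$\varphi(x)\big(1+g(x/\|x\|)/\|f\|\big).$$

To sample it, draw $U$, keep its sign with probability $\frac12(1+g(U/\|U\|)/\|f\|)$, and otherwise negate it. This can be simulated to exponential accuracy in polynomial time. The distribution is whitened and has density at most $2\varphi$. An orthogonal map $R$ sends $P_g$ to $P_{R\cdot g}$. The total variation distance between $P_g$ and $P_{g'}$ is at most $\|g-g'\|/\|f\|$.

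The third moment is $M_g=\mathbb E[U^{\otimes3}g(U/\|U\|)]/\|f\|$, which is linear in $g$. For every cubic $g$,

$$\langle M_g,g\rangle=\frac{\mathbb E\|U\|^3}{\|f\|\,\mathbb E\|U\|^6}\,\mathbb E\,g(U)^2\ge\frac{\|g\|^2}{\mathrm{poly}(d)},$$

because $\mathbb E\,g(U)^2\ge6\|g\|^2$. Hence $\|M_g-M_{g'}\|\ge\|g-g'\|/\mathrm{poly}(d)$.

Both reductions use target $P_f$ and source $P_{D^*\cdot f}$. By Lemma A.4, regularity on $\mathcal T$ follows from this statement, for all $\eta$ below a small absolute constant:

> $(\star)$ If $D\in\mathcal D$ is within $\eta$ of $\mathcal T$ and $\|D\cdot h-D^*\cdot h\|\le\eta$, then $\|D-D^*\|_F=O(\sqrt d\,\eta)$.

Larger $\eta$ need no argument, since $O(d)$ has Frobenius diameter $2\sqrt d$.

### A.5. Proof of Theorem 4.1

If satisfying assignments of uniquely satisfiable circuits can be found in randomized polynomial time, then NP = RP (Valiant & Vazirani, 1986). We first convert such a circuit into clauses on three distinct variables, each requiring exactly one true literal.

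- A gate $y=a\wedge b$, on literals of distinct variables, becomes $(\neg a,y,p)$, $(\neg b,y,q)$, $(p,q,r)$, with new variables $p,q,r$.
- The output $o$ is forced to be true by $(p,q,o)$, $(p,\neg q,\neg o)$, $(\neg p,q,\neg o)$, again with new variables.

All new variables are determined, so the solution remains unique.

Give each variable a plane. Use the weights $3e_i$ and, for each clause, the weight $\pm e_i\pm e_j\pm e_l$ with the signs of its literals. Remove duplicates; a satisfiable instance has no opposite clause weights. Set all $\beta_j=0$.

Let $D^*$ rotate plane $i$ by $\phi_i^*=\pi/3$ if variable $i$ is true, and by $-\pi/3$ otherwise. Then $D^*\in\mathcal B_{\pi/3}$. Modulo $2\pi$, we have $w\cdot\phi^*=\pi$ for each variable weight and $w\cdot\phi^*=-\pi/3$ for each clause weight. So we can compute $D^*\cdot f$, and sample both domains, without knowing the assignment.

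We verify $(\star)$ for $\mathcal T=\mathcal B_{\pi/2}$. Since $\operatorname{Re}D\succeq-\eta I$, each block of $D$ is a rotation by an angle $|\phi_i|\le2\pi/3$. Each $w_j\cdot(\phi-\phi^*)$ is $O(\eta)$ modulo $2\pi$. The weights $3e_i$ force $\phi_i=\pm\pi/3+O(\eta)$. The clause weights then force these signs to satisfy every clause. By uniqueness, $\phi_i=\phi_i^*+O(\eta)$ for all $i$.

The instance is therefore $c$-regular for an absolute constant $c$. Any estimate within $1/10$ of $D^*$ reveals the assignment. □

### A.6. Proof of Theorem 4.2

Let $q=2^\ell$ with $\ell\le n$. We are given $n(\ell+1)$ pairs

$$(a_i,\ b_i=\langle a_i,s\rangle/q+e_i\bmod1),$$

where the $a_i\in\mathbb Z_q^n$ are uniform and $|e_i|\le n^{-b}$. We show how to find $s$ for a constant $b$ that does not depend on $\ell$.

For nonzero $s'$, the value $\langle a_i,s'\rangle/q$ is uniform on a subgroup of $\mathbb R/\mathbb Z$ containing $1/2$. It is within $1/10$ of zero with probability at most $1/2$. By a union bound, except with probability $2^{-n}$,

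$$\text{every }s'\ne0\text{ has some }\langle a_i,s'\rangle/q\text{ farther than }1/10\text{ from }\mathbb Z. \tag{11}$$

Discard zero or repeated $a_i$, which does not affect (11).

**Construction.** Build a polynomial-size circuit of additions over $\mathbb Z_q$ that computes every $\langle a_i,s\rangle$ from the coordinates of $s$. Give each wire $x$ the planes $(x,0),\dots,(x,\ell-1)$. Add two planes $o,o'$, and let $(x,\ell)$ mean $o$. Writing $\mathbf e$ for coordinate vectors, use these weights:

1. $w_1=3\mathbf e_o$, $w_2=2\mathbf e_o+\mathbf e_{o'}$ and $w_3=2\mathbf e_o-\mathbf e_{o'}$;
2. $2\mathbf e_{x,j}-\mathbf e_{x,j+1}$, for each wire $x$ and $j<\ell$;
3. $\mathbf e_{x,j}+\mathbf e_{y,j}-\mathbf e_{z,j}$, for each gate $z=x+y$ and $j<\ell$;
4. $\mathbf e_{x,0}+2\mathbf e_o$, for each output wire $x$.

Set $\beta_1=\pi/8$ and all other phases to zero.

Let $D^*$ fix $o$ and $o'$, and rotate plane $(x,j)$ by $2\pi2^j\mathrm{val}(x)/q$, where $\mathrm{val}(x)$ is the value of the wire on input $s$. Weights of the first three types have phase shift zero. The $i$th output weight has phase shift $2\pi\langle a_i,s\rangle/q$.

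**Regularity.** To verify $(\star)$ for $\mathcal T=O(d)$, it suffices to show that $\|D\cdot h-h\|\le\eta$ forces $\|D-I\|_F=O(\sqrt d\,\eta)$.

The coefficients of $h$ have distinct integer magnitudes, so $D$ must send each weight to itself or its negative. The supports of the weights connect all planes. Hence $D$ reflects either every plane or none.

If it reflects every plane, then $2\beta_j+w_j\cdot\phi=O(\eta)$ modulo $2\pi$ for some $\phi$ and all $j$. The relation $4w_1=3w_2+3w_3$ gives $8\beta_1=\pi=O(\eta)$ modulo $2\pi$, a contradiction.

So $D$ is a rotation by angles $\phi$, with every $w_j\cdot\phi=O(\eta)$ modulo $2\pi$. We use the four types in turn.

1. The first type gives $\phi_o,\phi_{o'}=O(\eta)$.
2. Solve the second type downward from $j=\ell-1$. Each step halves the accumulated error. So there are values $v_x\in\mathbb Z_q$ with $\phi_{x,j}=2\pi2^jv_x/q+O(\eta)$, with an absolute implied constant.
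3. Every nonzero $v\in\mathbb Z_q$ has $2^jv/q=1/2$ modulo $1$ for some $j<\ell$. The third type therefore forces the $v_x$ to satisfy all gates exactly. They are the wire values for some input $s'$.
4. The fourth type and (11) force $s'=0$.

All angles are thus $O(\eta)$, as required.

**Simulation.** Form $f'$ by using the known shifts $2\pi b_i$ in place of $2\pi\langle a_i,s\rangle/q$ in $D^*\cdot f$. Then $\|f'\|=\|f\|$, and $P_{f'}$ is within total variation distance $\mathrm{poly}(d)\,n^{-b}$ of $P_{D^*\cdot f}$.

We have $d\le\mathrm{poly}(n)$ uniformly for $\ell\le n$, and the recovery algorithm reads $\mathrm{poly}(d)$ samples. For a sufficiently large constant $b$, using samples of $P_{f'}$ changes its success probability by $o(1)$. An estimate within $1/10$ of $D^*$ determines each $2^js_i/q$ modulo $1$ to within $1/10$. Reading these from $j=\ell-1$ down to $0$ recovers $s_i$ bit by bit.

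Finally, take $q$ to be the least power of two above $n^{b+2}$, and Gaussian noise of rate $\alpha=n^{-b-1}$. For large $n$ we have $\alpha q>2\sqrt n$, and all errors are at most $n^{-b}$ with overwhelming probability. Repeating with fresh samples and taking a majority makes the failure probability exponentially small. □
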